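# Convergence properties of the Newton iteration in nonparametric M-estimation for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang (2009) compute their kernel M-estimator by Newton's method, with no line search and an arbitrary starting value. We ask when this iteration finds the estimator. We consider bounded odd scores that are concave on the positive half-line. For those with a continuous positive derivative, we give a necessary and sufficient condition for convergence from every weighted median of every weighted sample, infinite outliers being allowed. Convergence always holds if the derivative is continuous and log-concave. It also holds for Huber's score, with the nonzero slope used at the corners. In these cases the smallest normalized residual in $k$ steps is at most $5\sqrt{k+1}\,2^{-k/2}$, whatever the data, and the exponential rate is sharp for Huber's score. For the pseudo-Huber, Fair and arctangent scores the iteration fails on an open set of samples. Finally, take Huber's score with constant 1.75, i.i.d. standard Cauchy errors and a growing local sample with sufficiently even weights. The iteration started at the Nadaraya–Watson estimate then fails with limiting probability about 0.26.

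## 1. Introduction

Local M-estimators protect a nonparametric regression fit against outliers, and their large sample theory is well developed. See Boente and Fraiman (1989) for finite dimensional covariates, and Chen and Zhang (2009) and Attouch et al. (2012) for mixing functional data. This theory describes an exact root of an estimating equation, while a practitioner reports the output of an algorithm.

Let $(X_i,Y_i)$, $1\le i\le n$, be observations with $Y_i$ real and $X_i$ in a function space with distance $d$. For a point $x$, a kernel $K$ and a bandwidth $h$, put
$$
\Delta_i=K(d(X_i,x)/h),\qquad w_i=\Delta_i\Big/\sum_j\Delta_j .
$$
The Nadaraya–Watson (NW) estimator is $\sum_i w_iY_i$; see Masry (2005). For an odd monotone score $\psi$, the M-estimator $m_n(x)$ is a root of
$$
G(\theta)=\sum_i w_i\,\psi(\theta-Y_i). \tag{1.1}
$$
Chen and Zhang (2009, Section 4) compute it by iterating
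$$
\theta_{k+1}=\Phi(\theta_k),\qquad \Phi(\theta)=\theta-\frac{G(\theta)}{g(\theta)},\qquad g(\theta)=\sum_i w_i\,\psi'(\theta-Y_i). \tag{1.2}
$$
They allow any starting value, use Huber's score with constant 1.75, and include Cauchy errors in their experiment. The convergence of (1.2) is not examined.

Earlier work either modifies this iteration or studies it locally. Huber (1981, Section 6.7) lists it among the algorithms for a location estimate; with a piecewise linear score it ends in finitely many steps, provided that it converges. Maronna et al. (2006) prefer reweighting, whose convergence is guaranteed. Madsen and Nielsen (1990) add a line search. Cominetti et al. (2014) treat piecewise linear equations that include Huber's, show that Newton's method can cycle, and add a secant safeguard. Zhao and Wan (2023) compute the local Huber estimator by bisection. The one-step theory of Bickel (1975) and Fan and Jiang (2000) is asymptotic and needs a start close to the target. Giner and Smyth (2016) observe that Newton's method inverts a unimodal distribution function when started at the mode, but our $g$ can have many modes.

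To our knowledge, it has not been asked for which scores the unmodified iteration converges from the median on every sample. We answer this for the bounded scores of assumption A2 below. Theorem 1 gives a sufficient condition, which is also necessary when $\psi'$ is continuous and positive and infinite outliers are allowed. Theorem 2 shows that the condition holds when $\psi'$ is log-concave, and that it forces $\psi$ to approach its limits exponentially fast. Theorem 3 gives, in the log-concave case, a rate that depends neither on the data nor on the sample size. Theorem 4 determines how far from the median one may start with Huber's score. These four results need no probabilistic assumption. Theorem 5 shows that under Cauchy errors the choice of start matters even asymptotically.

Section 2 states the results and Section 3 proves them. Section 4 contains examples and comments on implementation. Three lemmas are proved in the Appendix.

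## 2. Assumptions and main results

We discard observations of weight zero and let $N$ be the number that remain. A *sample* is a finite family of real values $Y_i$ with positive weights $w_i$ summing to one. A *median* is a number $\mu$ such that each of $\{Y_i<\mu\}$ and $\{Y_i>\mu\}$ has weight at most $1/2$.

Arithmetic is exact. The iteration stops if it reaches a root, and the sequence is then regarded as constant. We say that it *succeeds* if it never divides by zero and converges to a root of $G$.

We use the following assumptions, in which $T=1-\psi$.

**A1.** $K$ is nonnegative, bounded and supported on $[0,1]$.

**A2.** $\psi$ is odd, nondecreasing and concave on $[0,\infty)$, with $\psi(\infty)=1$. Either $\psi$ is continuously differentiable, or it is Huber's score $\psi(u)=\max(-1,\min(u/c,1))$, with $\psi'(u)=c^{-1}1(|u|\le c)$.

**A3.** $\psi'(u)\ge\psi'(0)T(u)$ for all $u\ge0$.

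**A4.** $Y_i=m(X_i)+e_i$, where $m$ is continuous at $x$ and the $e_i$ are i.i.d. standard Cauchy variables independent of $\{X_i\}$.

**A5.** As $n\to\infty$, we have $h\to0$, $P(N\ge1)\to1$, and $N^{3/4}\sum_iw_i^2\to0$ in probability.

**Remark 1.** Multiplying $\psi$ by a constant does not change (1.2), so $\psi(\infty)=1$ is only a normalization. A3 holds when $\psi'$ is log-concave, because
$$
T(u)/\psi'(u)=\int_0^\infty\psi'(u+s)/\psi'(u)\,ds
$$
is then nonincreasing where $\psi'(u)>0$. A5 holds under the mixing, small ball and bandwidth assumptions of Chen and Zhang (2009). If $\phi$ is their small ball function, then $\sum_i\Delta_i/(n\phi(h))$ has a positive limit in probability, $EN=O(n\phi(h))$, and $\sum_iw_i^2\le\sup K/\sum_i\Delta_i$.

For $\delta>0$, define
$$
U_\delta(v)=T(v)-\delta\psi'(v),\qquad V_\delta(v)=T(v+\delta)+\delta\psi'(v+\delta).
$$
Call $v$ *$\delta$-admissible* if $T(v)>0$ and $U_\delta(v)\ge0$. Our criterion is
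$$
U_\delta(u)U_\delta(v)<V_\delta(u)V_\delta(v)\quad\text{for all }\delta>0\text{ and all $\delta$-admissible }u\ge0,\ v\in\mathbb R. \tag{C}
$$
An *extended sample* may also contain the values $-\infty$ and $+\infty$, each with total weight less than $1/2$. We set $\psi'(\pm\infty)=0$.

**Theorem 1.** *Suppose that A2 holds.*

*(i) Under (C), the iteration succeeds from every median of every extended sample.*

*(ii) Suppose that $\psi'$ is continuous and positive and that (C) fails. Then some extended sample of at most three points has a median that lies on a cycle of (1.2) of period two.*

**Theorem 2.** *Suppose that A2 holds.*

*(i) A3 implies (C).*

*(ii) If (C) holds, there is $r<\infty$ such that $T(u)\le r\psi'(u)$ for all $u\ge0$. In particular, $T(u)\le e^{-u/r}$ for $u\ge0$.*

*(iii) Suppose that $\psi'$ is positive and $\psi'(u+1)/\psi'(u)\to1$ as $u\to\infty$. For every $D>0$ there is an equally weighted sample with a unique median, from which all iterates remain at distance at least $D$ from the root. The same is true of all sufficiently small perturbations of its values and weights.*

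**Theorem 3.** *Suppose that A2 and A3 hold and that $\theta_0$ is a median. For every sample and every $k\ge1$,*
$$
\min_{0\le i\le k}|G(\theta_i)|\le5\sqrt{k+1}\;2^{-k/2}. \tag{2.1}
$$
*For Huber's score and each odd $k\ge3$, there are a sample of $k+3$ points and a median for which the left side equals $(k+1)^{-2}2^{-(k+1)/2}$.*

**Theorem 4.** *Let $\psi$ be Huber's score as in A2. If $|\theta_0-\mu|\le c$ for some median $\mu$, the iteration reaches a root in at most $N+1$ steps. For every $c'>c$, some sample has a cycle at distance $c'$ from its unique median.*

The samples in Theorem 3 need $N-2$ steps, so the bound $N+1$ is sharp up to an additive constant.

**Theorem 5.** *Let $\psi$ be Huber's score as in A2, and assume A1, A4 and A5. The equation*
$$
\int_{t-c}^{t+c}\arctan u\,du=2t\,[\arctan(t+c)-\arctan(t-c)] \tag{2.2}
$$
*has a unique positive solution $t_c$. For each $\eta>0$, the following hold with probability tending to one.*

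*(a) The iteration succeeds from every $\theta_0$ with $|\theta_0-m(x)|\le t_c-\eta$.*

*(b) From every $\theta_0$ with $|\theta_0-m(x)|\ge t_c+\eta$, the iterates satisfy $|\theta_k-m(x)|\ge t_c+\eta$ for as long as they are defined.*

*If $\theta_0$ is the NW estimator, the probability of success tends to $(2/\pi)\arctan t_c$.*

**Remark 2.** Under A2 and A3, the limit of the iteration from the median is a version of $m_n(x)$ for every realization with $N\ge1$. Any limit theorem for the roots of (1.1) therefore applies to it, whatever the covariate space and the dependence.

## 3. Proofs of the main results

Write $p=\psi'$. This function is even, upper semicontinuous, integrable, and nonincreasing on $[0,\infty)$. Hence $up(u)\to0$ as $u\to\infty$. Also, $p(u)>0$ whenever $u\ge0$ and $T(u)>0$.

When a median is given, we translate it to $0$. The weighted sample then splits into a measure $\nu_-$ on $[-\infty,0]$ and a measure $\nu_+$ on $[0,\infty]$, each of mass $1/2$. An atom at $0$ may be shared. Since $\psi(\theta-y)=1-T(\theta-y)=T(y-\theta)-1$,
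$$
G=A-B,\qquad A(\theta)=\int T(y-\theta)\,\nu_+(dy),\qquad B(\theta)=\int T(\theta-y)\,\nu_-(dy). \tag{3.1}
$$
Infinite observations contribute nothing to these integrals.

A point is *low* if $G<0$ there, and *high* if $G>0$. A low point $z$ and a high point $t$ form an *expanding pair* if, with $\delta=t-z$,
$$
G(z)+\delta g(z)\le0\le G(t)-\delta g(t).
$$
This says that the Newton step from each point reaches or passes the other. A sequence of iterates is *nested* if its low terms increase strictly and its high terms decrease strictly. By reflection, we may always assume that a start which is not a root is low.

**Proof of Theorem 1.** For $z<t$ and $\delta=t-z$, (3.1) gives
$$
\begin{aligned}
G(z)+\delta g(z)&=\int V_\delta(y-t)\,d\nu_+-\int U_\delta(z-y)\,d\nu_-,\\
G(t)-\delta g(t)&=\int U_\delta(y-t)\,d\nu_+-\int V_\delta(z-y)\,d\nu_-.
\end{aligned} \tag{3.2}
$$

(i) A root exists because $G$ is continuous and takes both signs. If $z\ge0$ is low, then $B(z)>0$, and hence $g(z)>0$.

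Suppose that $(z,t)$ is an expanding pair with $z\ge0$. By (3.2),
$$
0\le\int V_\delta(y-t)\,d\nu_+\le\int U_\delta(z-y)\,d\nu_-,\qquad
0\le\int V_\delta(z-y)\,d\nu_-\le\int U_\delta(y-t)\,d\nu_+. \tag{3.3}
$$
Some atom of $\nu_-$ has $T(z-y)>0$, and atoms with $T(z-y)=0$ have $U_\delta(z-y)\le0$. By (3.3), $z-y$ is therefore $\delta$-admissible for some atom of $\nu_-$. Likewise, since $A(t)>0$, the value $y-t$ is $\delta$-admissible for some atom of $\nu_+$.

Condition (C) gives $U_\delta(u)^+U_\delta(v)^+\le V_\delta(u)V_\delta(v)$ for all $u\ge0$ and all $v$, with strict inequality for admissible pairs. Thus
$$
\int U_\delta(z-y)^+d\nu_-\int U_\delta(y-t)^+d\nu_+<\int V_\delta(z-y)\,d\nu_-\int V_\delta(y-t)\,d\nu_+ .
$$
This contradicts (3.3). By Lemma 2, the iterates are well defined and nested.

For Huber's score, $\Phi(\theta)$ depends only on which observations lie below, in and above $[\theta-c,\theta+c]$. It takes finitely many values, so a nested sequence must stop at a root.

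Now let $p$ be continuous and suppose that no root is reached. If the iterates are eventually all low or all high, they converge monotonically. The limit is a root because $|G(\theta_k)|\le p(0)|\theta_{k+1}-\theta_k|$.

Otherwise the low and high iterates have limits $z\le t$. If $z=t$, this point is a root and we are done. If $\delta=t-z>0$, passing to the limit along the steps that change sides gives
$$
G(z)+\delta g(z)=0=G(t)-\delta g(t).
$$
Since $(z,t)$ is not an expanding pair, one of the two points is a root $\theta^*$ with $g(\theta^*)=0$. Then $B(\theta^*)=0$, hence $A(\theta^*)=0$, and $G=-B$ is concave on $[0,\theta^*]$. A Newton step from a low point of this interval cannot pass $\theta^*$. So there are no high iterates, a contradiction.

(ii) Let (C) fail at $(\delta,u,v)$. Here $V_\delta>0$, so $Q=U_\delta/V_\delta$ is continuous, $Q(u)$ and $Q(v)$ are positive, and $Q(u)Q(v)\ge1$. By Lemma 1, $Q<1$ outside $(-\delta,0)$. Hence $Q(u)<1<Q(v)$ and $v\in(-\delta,0)$. As $Q(0)<1$, we can move $v$ within this interval until $Q(u)Q(v)=1$.

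Put weight $V_\delta(v)$ at $-u$ and weight $U_\delta(u)$ at $v+\delta$. Balance the two sides of $0$, if necessary, by an infinite observation, and normalize. Then $0$ is a median, and both expressions in (3.2) vanish for $z=0$ and $t=\delta$. Thus $\Phi(0)=\delta$ and $\Phi(\delta)=0$. □

**Remark 3.** That period two is the only obstruction is in the spirit of Coppel's (1955) theorem on continuous maps of a compact interval. The proof of (i) does not use the equality of the masses in (3.1). Thus, for finite data and $0<\tau<1$, (C) also ensures that Newton's method solves the smoothed quantile equation $\sum_iw_i\psi(\theta-Y_i)=2\tau-1$ from any weighted $\tau$-quantile.

**Proof of Theorem 2.** (i) Let $u\ge0$ and $v$ be $\delta$-admissible. Then $p(u)>0$, and A3 gives $\delta\le T(u)/p(u)\le1/p(0)$. If $v<0<v+\delta$, then A3 and the bound $T(s)\ge1-p(0)s$ for $s\ge0$ give
$$
p(v)+p(v+\delta)\ge p(0)[T(-v)+T(v+\delta)]\ge p(0)[2-p(0)\delta]\ge p(0).
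$$
So Lemma 1 applies to $v$ wherever it lies. It gives $U_\delta(v)\le V_\delta(v)$, with equality only if $p(v)=0$, in which case $U_\delta(v)=T(v)>0$. In either case $V_\delta(v)>0$. Lemma 1 also gives $0\le U_\delta(u)<V_\delta(u)$, and (C) follows.

(ii) As $\delta\to\infty$, $U_\delta(-\delta/2)\to2$ and $V_\delta(-\delta/2)\to0$. Fix $\delta$ for which the first exceeds $1$ and the second is below $1/3$. Suppose that $u\ge0$ and $T(u)>2\delta p(u)$. Then $U_\delta(u)\ge T(u)/2$ and $V_\delta(u)\le3T(u)/2$, so (C) fails with $v=-\delta/2$. Hence we may take $r=2\delta$.

(iii) The Newton map of $G_0(\theta)=\psi(\theta)+\varepsilon\theta$ is
$$
\Phi_0(\theta)=\frac{\theta p(\theta)-\psi(\theta)}{p(\theta)+\varepsilon}.
$$
Let $E=\{\theta:1/2\le\varepsilon|\theta|\le2\}$. As $\varepsilon\to0$, we have $\varepsilon|\Phi_0|\to1$ uniformly on $E$. Fix $\varepsilon$ such that $\Phi_0$ maps $E$ into its interior and $1/(2\varepsilon)>D+1$.

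Any increasing function close enough to $G_0$ in $C^1[-2/\varepsilon,2/\varepsilon]$ has its root in $(-1,1)$, and its Newton map sends $E$ into $E$. We construct a sample with median $-1/\varepsilon$ for which a multiple of $G$ is such a function.

By monotonicity, $p(u+s)/p(u)\to1$ locally uniformly in $s$, and so $p(u)/T(u)\to0$. For a large integer $k$, let $T(L_k)=1/k$. For $0\le L<L_k$, define $L'\ge L$ by $k\psi(L)=(k-1)\psi(L')$.

The continuous function $L\mapsto kp(L)+(k-1)p(L')$ equals $(2k-1)p(0)>\varepsilon$ at $L=0$. It tends to $p(L_k)/T(L_k)<\varepsilon$ as $L\uparrow L_k$. Choose $L$ where it equals $\varepsilon$. Then $p(L)\le\varepsilon/k$, so $L\to\infty$ with $k$.

Take $k$ observations at $-L$, one at $0$, and $k-1$ at $L'$. Their scores sum to
$$
\psi(\theta)+\{k\psi(L+\theta)-(k-1)\psi(L'-\theta)\}.
$$
The term in braces vanishes at $0$, and its derivative tends to $\varepsilon$ locally uniformly. Fix $k$ so large that the sum is as close to $G_0$ as required and $L>1/\varepsilon$.

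Replicate these observations $M$ times and add one at $-1/\varepsilon$. It has $Mk$ observations on each side, so it is the unique median. Its effect on the sum of the scores divided by $M$ tends to zero in $C^1$ as $M\to\infty$. Sufficiently small perturbations leave this observation the unique median, keep it in $E$, and preserve the approximation. □

**Proof of Theorem 3.** Rescale the argument so that $p(0)=1$, and let $\theta_0=0$ be low. By Theorem 2(i) and the proof of Theorem 1, the iterates are nested. Let $\theta^*$ be the smallest root. For $0\le z<\theta^*$, A3 gives
$$
|G(z)|\le B(z)\le g(z),\qquad B(\theta^*)\le e^{z-\theta^*}B(z). \tag{3.4}
$$
In particular, a step from a low iterate has length at most $1$.

For a fixed $\xi$ and $\theta\le\xi$, write $g=a+b$, where
$$
\begin{aligned}
b(\theta)&=\sum_{Y_i<\xi}w_i\,[p((\theta-Y_i)^+)-p(\xi-Y_i)],\\
a(\theta)&=\sum_{Y_i<\xi}w_i\,[p((Y_i-\theta)^+)+p(\xi-Y_i)-1]+\sum_{Y_i\ge\xi}w_i\,p(Y_i-\theta).
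\end{aligned} \tag{3.5}
$$
Here $a$ is nondecreasing, $b$ is nonincreasing, and $0\le b\le1$. A bracket in $a$ can be negative only when $\theta<Y_i<\xi$. By A3, it is then at least
$$
1-\psi(Y_i-\theta)-\psi(\xi-Y_i)\ge\max\{-1,\ 1-(\xi-\theta)\}. \tag{3.6}
$$

*The initial low iterates.* Suppose that the first $j\ge2$ iterates $z_1=0,\dots,z_j$ are low. Take $\xi=\theta^*$, and put $\gamma_l=|G(z_l)|$, $b_l=b(z_l)$ and $s_l=z_{l+1}-z_l$.

We bound $-a(z_l)$ in two ways. The left side of (3.6) gives
$$
-a(z_l)\le\sum_iw_i[\psi(\theta^*-Y_i)-\psi(z_l-Y_i)]=\gamma_l=s_lg(z_l).
$$
Also, $-a(z_l)$ is at most the weight of the observations in $(z_l,\theta^*)$. That weight is at most $A(\theta^*)=B(\theta^*)$, which is at most $e^{z_l-\theta^*}g(z_l)$ by (3.4). Thus
$$
b_l\le(1+\varepsilon_l)g(z_l),\qquad\varepsilon_l=\min(s_l,e^{z_l-\theta^*}).
$$
Among the indices $l<j$, those with $\theta^*-z_l\le\log j$ have total step length at most $\log j$. The others have $\varepsilon_l\le1/j$. Hence $\prod_{l<j}(1+\varepsilon_l)\le ej$.

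The Newton step gives
$$
\gamma_{l+1}=\int_{z_l}^{z_{l+1}}[g(z_l)-g(\theta)]\,d\theta\le s_l(b_l-b_{l+1}).
$$
Since $s_l\le1$, it follows that
$$
\max\{4\gamma_{l+1}b_{l+1},\ \gamma_{l+1}^2\}\le s_lb_l^2\le(1+\varepsilon_l)\gamma_lb_l .
$$
As $\gamma_1b_1\le1/2$, we obtain $\gamma_j^2\le4^{2-j}ej/2$. Therefore
$$
\gamma_j\le5\sqrt j\,2^{-j}, \tag{3.7}
$$
which also holds for $j=1$.

*The later iterates.* Suppose that there is a first high iterate $t$, and let $z$ be its predecessor. All later iterates lie in $[z,t]$, and $t-z\le1$. Use (3.5) with $\xi=t$. By (3.6), $0\le a\le g\le1$ on $[z,t]$, so Lemma 3 applies.

By Lemma 3(i), the $l$th member of the first run of consecutive high iterates has $G\le2^{1-l}$. By Lemma 3(ii), the $j$th high iterate overall then has $G\le2^{2-j}$. Similarly, (3.7) and Lemma 3(ii) show that the $j$th low iterate has $|G|\le10\sqrt j\,2^{-j}$.

If none of $\theta_0,\dots,\theta_k$ is a root, at least $(k+1)/2$ of them lie on the same side. Since $\sqrt j\,2^{-j}$ decreases on $[1,\infty)$, (2.1) follows.

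*Sharpness.* Take Huber's score with $c=1$. On $[-1,1]$, (3.1) becomes
$$
G(\theta)=\int(\theta-y+1)^+\,d\nu_+-\int(y+1-\theta)^+\,d\nu_- . \tag{3.8}
$$
Write $k=2r+1$, $s=1/(r+1)$ and $q=s^2/4$. Use the following $2r+4$ observations, for which $0$ is a median.

| Value | Weight |
|---|---|
| $is-1$, for $0\le i<r$ | $2^{-i-3}$ |
| $2-iq$, for $0\le i<r$ | $2^{-i-2}$ |
| $0$, $2-s/2$ and $3$ | $2^{-r-2}$ each |
| $-3$ | $1/4$ |

For $0\le i\le r$, summing weights gives $g(is)=2^{-i-2}$ and $g(1-iq)=2^{-i-1}$. From (3.8), by downward induction on $i$,
$$
G(is)=-2^{-i-2}s,\qquad G(1-iq)=2^{-i-1}q .
$$
The iterates are therefore $0,s,\dots,rs,1,1-q,\dots,1-rq$, followed by the root $1-s/4$. The smallest residual up to step $k$ is $2^{-r-1}q=(k+1)^{-2}2^{-(k+1)/2}$. □

**Proof of Theorem 4.** Let $c=1$ and $\mu=0$, and let $\theta_0\in[-1,1]$ be low. By (3.8), $G(1)\ge0$, and each low $z\ge-1$ satisfies $0<-G(z)\le(1-z)g(z)$. Thus $g(z)>0$ and $\Phi(z)\le1$. An expanding pair $(z,t)$ with $z\ge-1$ would therefore have $t-z\le2$.

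A closed interval of length at most $2$ that meets $[-1,1]$ has an endpoint in $[-1,1]$. So Lemma 1 applies to each observation. As $g(z)>0$, it yields
$$
G(t)-G(z)<(t-z)[g(z)+g(t)],
$$
whereas an expanding pair satisfies the reverse inequality. By Lemma 2, the iterates are nested, and they remain in $[-1,1]$.

On that interval, with $I(\theta)=\{i:|\theta-Y_i|\le1\}$,
$$
\Phi(\theta)=\frac{\sum_{i\in I(\theta)}w_iY_i+\sum_{i\notin I(\theta)}w_i\operatorname{sign}(Y_i)}{\sum_{i\in I(\theta)}w_i}.
$$
Each index enters or leaves $I(\theta)$ at most once as $\theta$ crosses $[-1,1]$. Hence $\Phi$ takes at most $N+1$ values there. Nested iterates are distinct, so a root is reached within $N+1$ steps.

For $c'>1$, give the values $-c',0,c'$ weights proportional to $1,\ 2c'-1,\ 1$. The unique median is $0$, and $\Phi(\pm c')=\mp c'$. □

**Proof of Theorem 5.** Take $m(x)=0$ and multiply $\psi$ by $c$. By conditioning on the covariates and passing to subsequences, we may treat them as deterministic, with $N^{3/4}\sum_iw_i^2\to0$ and $\max_{w_i>0}|m(X_i)|\to0$. Since $\sum_iw_i^2\ge1/N$, we also have $N\to\infty$. Constants $C$ below depend only on $c$.

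Let $F_n$ be the weighted empirical distribution function. By Chebyshev's inequality and monotonicity, it converges uniformly in probability to the Cauchy distribution function. Since $G(\theta)=\int_{\theta-c}^{\theta+c}(F_n-1/2)$, the functions $G$ and $g$ converge uniformly in probability to
$$
G_\infty(\theta)=\frac1\pi\int_{\theta-c}^{\theta+c}\arctan u\,du,\qquad g_\infty=G_\infty'>0 .
$$
Thus all medians and all roots of $G$ tend to $0$ in probability. Also, $\Phi$ converges in probability, locally uniformly, to the Newton map $\Phi_\infty$ of $G_\infty$.

*The limiting map.* The function $g_\infty$ is even and decreases on $(0,\infty)$. So $\Phi_\infty$ is odd, and for $\theta>0$,
$$
|\Phi_\infty(\theta)|-\theta=H(\theta)/g_\infty(\theta),\qquad H(\theta)=G_\infty(\theta)-2\theta g_\infty(\theta).
$$
The angle $\omega=\pi g_\infty(\theta)$ decreases from $2\arctan c$ to $0$ and satisfies $2c\cot\omega=1+\theta^2-c^2$. Differentiation gives
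$$
\pi H'(\theta)=\chi(\omega),\qquad\chi(\omega)=-\omega+2\sin2\omega+(c-c^{-1})(1-\cos2\omega).
$$
We have $\chi(0)=0$, $\chi(\pi)=-\pi$ and $\chi'(0)=\chi'(\pi)=3$. Moreover, $\chi'$ has at most two zeros in $[0,\pi)$. Hence $\chi$ changes sign exactly once on $(0,\pi)$, from positive to negative.

As $H'(0)<0$, the function $H$ first decreases and then increases. Since $H(0)=0$ and $H(\infty)=c$, it has a unique positive zero $t_c$, which is the solution of (2.2).

*Part (a).* On the compact, possibly empty, set $c/2\le|\theta|\le t_c-\eta$, the difference $|\theta|-|\Phi_\infty(\theta)|$ has a positive lower bound. With probability tending to one, the same holds for $\Phi$, and all medians lie in $[-c/2,c/2]$. The iterates then enter this interval, and Theorem 4 applies.

*Part (b).* Fix $0<\varepsilon<1/8$. Take $M$ large, with $G_\infty(M)>(1-\varepsilon)c$ and $t_c+\eta<\varepsilon M$. With probability tending to one,

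- $|\Phi(\theta)|\ge|\theta|$ for $t_c+\eta\le|\theta|\le M$;
- $(1-\varepsilon)c\le|G(\theta)|\le c$ for $|\theta|>M$.

On this event, (b) can fail only if $|\Phi(\theta)|<t_c+\eta$ for some $|\theta|>M$. This implies
$$
(1-2\varepsilon)c\le|\theta|g(\theta)\le(1+2\varepsilon)c. \tag{3.9}
$$
We bound the probability of (3.9) in three cases.

First let $M<|\theta|\le N^{3/4}$, and let $l$ be an integer nearest to $\theta$. The weight $W_l$ of $[l-c-1,l+c+1]$ must be at least $c/(2|l|)$. But $EW_l\le Cl^{-2}$ and $\operatorname{Var}W_l\le Cl^{-2}\sum_iw_i^2$. For large $M$, Chebyshev's inequality and summation over $l$ give the bound $CN^{3/4}\sum_iw_i^2\to0$.

Next let $|\theta|>N^{3/4}$, with at least two observations in $[\theta-c,\theta+c]$. Then two observations exceed $N^{3/4}-c$ in absolute value and lie within $2c$ of each other. This has probability at most $CN^2N^{-3/4}N^{-3/2}\to0$.

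Finally, let $|\theta|>N^{3/4}$, with exactly one observation $Y_i$ in that interval. For large $n$, (3.9) implies $(1-3\varepsilon)c\le w_i|e_i|\le(1+3\varepsilon)c$. This has probability at most $C\varepsilon w_i$, and the sum over $i$ is $C\varepsilon$. Since $\varepsilon$ is arbitrary, (b) follows.

Conditionally on the covariates, $\sum_iw_ie_i$ is exactly standard Cauchy. The NW estimator differs from it by $o(1)$. The last assertion follows from (a), (b) and the consistency of the roots, on letting $\eta\downarrow0$. □

## 4. Examples and numerical implementation

**Example 1.** Huber's score, $\tanh u$, $\operatorname{erf}(u)$ and $\operatorname{sign}(u)(1-e^{-|u|})$ all have log-concave derivatives. With each of them the iteration succeeds from the median and satisfies (2.1). As this holds sample by sample, it remains true when the residuals are divided by a positive preliminary scale estimate.

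**Example 2.** The pseudo-Huber score $u/\sqrt{1+u^2}$, the Fair score $u/(1+|u|)$ and $(2/\pi)\arctan u$ have polynomially decaying derivatives, so Theorem 2(iii) applies. Replacing Huber's loss by one of these smooth, strictly convex losses destroys the guarantee of convergence.

**Example 3.** The convention at the corners of Huber's score is needed. If $\psi'(\pm c)$ is set to zero, then on the equally weighted sample $\{0,c\}$ the iteration from the median $0$ alternates between $0$ and $c$.

*Numerical implementation.* For the scores of Example 1, it suffices to start (1.2) at a weighted median and stop when $|G(\theta_k)|$ is small. By (2.1), a residual below $10^{-4}$ is reached within 37 steps on every sample.

Table 1 compares this start with the NW start for Huber's score under the assumptions of Theorem 5. Its entries come from solving (2.2), not from simulation.

**Table 1.** Limiting probability of failure under standard Cauchy errors.

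| $c$ | $t_c$ | NW start | Median start |
|---|---|---|---|
| 1.345 | 1.98 | 0.30 | 0 |
| 1.75 | 2.30 | 0.26 | 0 |

The second row uses the tuning constant of Chen and Zhang (2009). They do not report their starting value, so the table implies nothing about their numerical results. It does show that the starting value cannot be arbitrary, however large the sample.

## Appendix

**Lemma 1.** *Assume A2. Suppose that $p\le p(v)+p(v+\delta)$ on $[v,v+\delta]$, as is the case when $0\notin(v,v+\delta)$. Then*
$$
\psi(v+\delta)-\psi(v)\le\delta\,[p(v)+p(v+\delta)],
$$
*or equivalently $U_\delta(v)\le V_\delta(v)$. The inequality is strict unless $p(v)=p(v+\delta)=0$.*

**Proof.** Put $s=p(v)+p(v+\delta)$ and integrate $p\le s$. Equality forces $p=s$ almost everywhere on the interval. By upper semicontinuity, both endpoint values are then at least $s$, so $s=0$. □

**Lemma 2.** *Let $\theta_0$ be low. Suppose that $g(z)>0$ for every low $z\ge\theta_0$, and that no such $z$ belongs to an expanding pair. Then the iterates are well defined and nested.*

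**Proof.** We use induction. Suppose that the current iterate $t$ is high, and let $z$ be the latest low iterate. Then $\Phi(z)\ge t$. Since $(z,t)$ is not expanding, $(t-z)g(t)>G(t)>0$. Hence $g(t)>0$ and $z<\Phi(t)<t$.

Suppose that the current iterate $z$ is low. Then $g(z)>0$ and $\Phi(z)>z$. If there is a latest high iterate $t$, then $\Phi(t)\le z$. Since $(z,t)$ is not expanding, $\Phi(z)<t$. □

The product argument in part (i) of the next lemma is due to Radzik (1992) for convex functions; we also adapted it to obtain (3.7). Part (ii) handles the steps that cross the root.

**Lemma 3.** *Suppose that a nested sequence of iterates lies in an interval on which $g=a+b$, with $a\ge0$ nondecreasing and $b\ge0$ nonincreasing.*

*(i) If a low iterate $z$ is immediately followed by high iterates $t_1,\dots,t_l$, then*
$$
G(t_l)\le2^{1-l}(t_1-z)[a(t_1)-a(z)].
$$

*(ii) If a high iterate $t$ is immediately followed by a low one, then the $l$th high iterate after $t$ has $G\le2^{1-l}G(t)$. The same holds for $|G|$ with high and low interchanged.*

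**Proof.** (i) Put $\tilde a=a-a(z)$. Since $z<t_i\le\Phi(z)$,
$$
G(t_i)\le\int_z^{t_i}[g-g(z)]\le\int_z^{t_i}\tilde a\le(t_1-z)\tilde a(t_i). \tag{A.1}
$$
With $s=t_i-t_{i+1}$, we have $G(t_i)=sg(t_i)\ge s\tilde a(t_i)$ and
$$
G(t_{i+1})=\int_{t_{i+1}}^{t_i}[g(t_i)-g]\le s\,[\tilde a(t_i)-\tilde a(t_{i+1})].
$$
Hence $G(t_{i+1})\tilde a(t_{i+1})\le G(t_i)\tilde a(t_i)/4$, and so
$$
G(t_l)\tilde a(t_l)\le4^{1-l}(t_1-z)\tilde a(t_1)^2. \tag{A.2}
$$
By (A.1), $G(t_l)^2\le(t_1-z)G(t_l)\tilde a(t_l)$, and (i) follows.

(ii) Consider a maximal run of low iterates lying between two high iterates. Let $t$ be the iterate just before the run and $z$ its last member. Define
$$
\ell=t-z,\qquad\lambda=a(t)-a(z),\qquad\Pi=\ell\lambda .
$$
Since $\Phi(t)\le z$, we have $\Pi\le\ell g(t)\le G(t)$. By (i), the $l$th member of the following high run has $G\le2^{1-l}\Pi$. In particular, $\lambda>0$.

Suppose that this high run has $j$ members, and that it is followed by another low run of the same kind, with quantity $\Pi'$. It suffices to prove
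$$
\Pi'\le2^{-j}\Pi. \tag{A.3}
$$
Let $t'$ be the last member of the high run and $q=\Phi(t')$, so that $z<q<t'<t$. Put
$$
\tilde a=a-a(z),\qquad\sigma=\tilde a(q),\qquad\lambda'=\tilde a(t'),\qquad\beta=b(t')+a(z).
$$
Then $g(t')=\lambda'+\beta$, and
$$
\Pi'\le(t'-q)(\lambda'-\sigma)\le G(t'). \tag{A.4}
$$
By (A.1),
$$
(t'-q)(\lambda'+\beta)=G(t')\le\int_z^{t'}\tilde a\le(q-z)\sigma+(t'-q)\lambda',
$$
so $(t'-q)\beta\le(q-z)\sigma$. Similarly,
$$
\ell\lambda\le G(t)=G(t')+\int_{t'}^tg\le\int_z^t\tilde a+(t-t')\beta\le(q-z)\sigma+(t-q)\lambda+(t-t')\beta,
$$
so $(q-z)(\lambda-\sigma)\le(t-t')\beta$.

Eliminating $\beta$ gives $(t'-q)(\lambda-\sigma)\le(t-t')\sigma$, and therefore $(t'-q)\lambda\le\ell\sigma$. With (A.4), this yields
$$
\Pi'\le\frac{\ell}{\lambda}\,\sigma(\lambda'-\sigma)\le\frac{\ell\lambda'^2}{4\lambda}\le\frac\Pi4. \tag{A.5}
$$
This proves (A.3) for $j=1$. For $j\ge2$, we combine (A.2), (A.4) and (A.5):
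$$
\Pi'^3\le\frac{\ell}{4\lambda}\,[G(t')\lambda']^2\le4^{1-2j}\Pi^3\le2^{-3j}\Pi^3 .
$$
The statement for low iterates follows by reflection, which interchanges $a$ and $b$. □
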